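# Which Polynomials? Growth Degrees of Contradiction Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alon, Moran, Schefler and Yehudayoff characterized approximate and pure private learnability by polynomial growth of the clique numbers $\omega_m$ and the fractional clique numbers $\omega^\star_m$ of contradiction graphs. We ask which degrees of growth occur. The degree of $\omega_m$ is always an integer. The degree of $\omega_m^\star$ never lies in $(0,1)$ or $(1,2)$, but it takes *every real value* $s\ge 6$, already for classes of Littlestone dimension two. For an explicit class attached to a matroid, the two degrees agree exactly when the matroid is almost entropic. Consequently, their equality is undecidable.

## 1 Introduction

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a concept class. Its *contradiction graph* $G_m(\mathcal H)$ has a vertex for each realizable dataset of size $m$. Two datasets are adjacent if they give some point opposite labels. Write $\omega_m$ and $\omega_m^\star$ for the clique number and the fractional clique number of this graph.

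Alon, Moran, Schefler and Yehudayoff [AMSY24] proved that each of these sequences either equals $2^m$ or is polynomially bounded. Polynomial growth of $\omega_m$ characterizes learnability under approximate differential privacy (DP), and polynomial growth of $\omega^\star_m$ characterizes learnability under pure DP. Their results bound the degrees from above, which leaves the following question:

> *Which degrees of growth are possible, and how are the two degrees related?*

The question has a direct meaning for learning. The number $1/\omega_m^\star$ is the best worst-case probability with which a prior over hypotheses can guess all the labels of a realizable dataset. Thus $\omega_m^\star=m^{s+o(1)}$ says that the best prior pays $(s+o(1))\log m$ bits for $m$ labels.

**Our Contribution.** The two sequences behave very differently.

1. If $\omega_m$ grows polynomially, then $\omega_m=\Theta(m^r)$ for an integer $r$. If $r\le1$, then $\omega^\star_m=\Theta(m^r)$ as well.
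2. For every real $s\ge6$ and every integer $2\le r\le s$, some class has $\omega_m=\Theta(m^r)$ and $\omega_m^\star=m^{s+o(1)}$. This is the main result.
3. Even for classes defined by finitely many conjunctions of equalities, no algorithm decides whether the two degrees coincide.

All classes in this paper are total and binary.

**Organization.** Section 2 states the results, outlines the proofs and discusses earlier work. Section 3 collects background. Section 4 treats cliques, Section 5 treats fractional cliques, and Section 6 treats matroids. Section 7 lists open questions.

## 2 Main Results

### 2.1 Degrees of Growth

The *clique degree* of $\mathcal H$ is $\lim_m \log\omega_m/\log m$, and its *fractional clique degree* is $\lim_m\log\omega_m^\star/\log m$, when these limits exist. We write $\mathtt{LD}$ for the Littlestone dimension. If $\mathtt{LD}(\mathcal H)=\infty$, then $\omega_m=\omega^\star_m=2^m$ [AMSY24], so only the finite case is of interest.

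**Theorem 2.1 (Clique Degree).** *If $\mathtt{LD}(\mathcal H)<\infty$, then $\omega_m=\Theta(m^r)$ for an integer $0\le r\le\mathtt{LD}(\mathcal H)$. If $r\le 1$, then also $\omega_m^\star=\Theta(m^r)$.*

Since $\omega_m^\star\ge\omega_m$, no fractional clique degree lies in $(0,1)\cup(1,2)$. One might therefore expect this degree to be an integer too.

**Theorem 2.2 (Fractional Clique Degree).** *Let $s\ge6$ be real and let $2\le r\le s$ be an integer. There is a class $\mathcal H$ on a countable domain with $\mathtt{LD}(\mathcal H)=r$ such that*
$$\omega_m=\Theta(m^r)\qquad\text{and}\qquad \Omega\!\left(\frac{m^s}{\log^{2s}m}\right)\le\omega_m^\star\le O(m^s).$$

Together, the two theorems describe all pairs of degrees with $s\ge 6$.

**Corollary 2.3.** *Let $6\le s<\infty$. A class with clique degree $r$ and fractional clique degree $s$ exists if and only if $r$ is an integer and $2\le r\le s$.*

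#### 2.1.1 Theorems 2.1 and 2.2: Technical Overview

For Theorem 2.1 we split the class into boundedly many pieces. In each piece, every point has a label that lowers a suitable rank. The balanced point lemma of [AMSY24] then loses a factor $O(m)$ per unit of rank.

For Theorem 2.2, hypotheses are points of a grid and instances are axis-parallel flats. The allowed directions of the flats form a set family $\mathcal F$. Entropy turns a lower bound on $\omega_m^\star$ into an inequality for submodular functions. Linear hashing turns an upper bound into the construction of a subspace arrangement.

We design $\mathcal F$ so that the two bounds meet at $s=k+\theta$, where $k=\lfloor s\rfloor$. The family simulates a bounded buffer. If the degree is $k+\delta$, submodularity lets at most $\delta$ enter the buffer at each step. One unit must leave at a $\theta$ fraction of the steps, so $\delta\ge\theta$. The matching arrangement consists of windows sliding along a line at speed $\theta$. Finally, a random thinning reduces the Littlestone dimension to two and preserves both bounds.

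### 2.2 When the Degrees Agree

Let $M$ be a loopless matroid on a finite set $E$, with rank function $\operatorname{rk}$ and nullity $r=|E|-\operatorname{rk}(E)\ge1$. The class $\mathcal H_M$ has a hypothesis $h_z$ for every $z\in\mathbb N^E$. An instance is a pair $(C,u)$, where $C$ is a circuit and $u\in\mathbb N^C$. We set $h_z(C,u)=1$ exactly when $z_C=u$.

The matroid is *almost entropic* if $\operatorname{rk}$ is a limit of entropy functions $U\mapsto \mathrm H(X_U)$ of finitely valued random variables $(X_e)_{e\in E}$. Such limits form a closed convex cone [ZY97], so the base of the logarithm is immaterial and may vary along the sequence.

**Theorem 2.4 (Matroids).** *The clique degree of $\mathcal H_M$ is $r$. If $M$ is almost entropic, then $\omega_m^\star=m^{r+o(1)}$. Otherwise, there is $\varepsilon>0$ such that $\omega_m^\star\ge m^{r+\varepsilon}$ for all large $m$.*

For example, the degrees differ for the Vámos matroid, which violates the Zhang–Yeung inequality [ZY98].

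Yashfe [Yas25] proved that no algorithm decides whether a given finite matroid is almost entropic. Deleting loops does not affect this property, and matroids without circuits have it. This gives the following.

**Corollary 2.5.** *No algorithm, given $M$, decides whether $\omega^\star_m(\mathcal H_M)=\omega_m(\mathcal H_M)^{1+o(1)}$.*

**Thicket Density and Index Coding.** The bounds of [AMSY24] are $\omega_m\le(2m+1)^{\mathtt{LD}(\mathcal H)}$ and $\omega_m^\star\le m^{O(\epsilon^{-2}\log(1/\epsilon))}$, where $\epsilon=1/\omega^\star_d-2^{-d}$ for any $d$ making this positive. Later work connected fractional cliques to algorithmic stability [MSS23] and recovered the VC and Littlestone dimensions from the graphs [CIR26]. To our knowledge, the set of possible degrees has not been studied.

The integer in Theorem 2.1 is the *thicket density*, the growth exponent of the number of realizable leaves in mistake trees of depth $m$. Its integrality is due to Bhaskar and to Freitag and Mubayi (see [Bha21]), and the ranks we use are versions of Shelah's local ranks [She90]. Theorem 2.1 adds that arbitrary cliques grow no faster than those coming from trees.

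Several of our tools come from index coding. The codes in Section 5 are independent sets in confusion graphs [AHL+08]. The submodular function is that of the entropy linear program of [BKL10], and our arrangements are a form of vector linear index code. Chains of submodular inequalities give non-integer rational rates in [BKL10, MCJ14]. Matroids are encoded in index coding problems in [ESG10, BKL11], and Theorem 2.4 adapts that idea.

The new steps are the transfer to contradiction graphs, the thinning, and the buffer family. Because the class is total, the family must meet a constraint absent from general index coding: for each $F\in\mathcal F$, a change in *any* coordinate outside $F$ has to be detected.

## 3 Preliminaries

Domains are countable and classes are nonempty unless they arise as restrictions. We write $\mathbb N=\{0,1,\dots\}$, $[N]=\{1,\dots,N\}$ and $F+i=F\cup\{i\}$. Implied constants may depend on the class. A *hypothesis* is any function $\mathcal X\to\{0,1\}$. Datasets may repeat examples, so a shorter nonempty dataset can be padded to size $m$.

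A *mistake tree* is a finite binary decision tree that queries points of $\mathcal X$. It need not be complete. Each leaf defines the subclass consistent with its branch. We put $\mathcal V_{x\to b}=\{h\in\mathcal V:h(x)=b\}$. If a deterministic online learner makes at most $d$ mistakes on every realizable sequence, then $\mathtt{LD}\le d$ [Lit88].

A fractional clique is a nonnegative weighting of the vertices that gives each independent set weight at most one. A set of datasets is independent exactly when one hypothesis is consistent with all of them. Three facts follow.

* **(F1)** If a random hypothesis is consistent with each realizable dataset of size $m$ with probability at least $p$, then $\omega_m^\star\le1/p$.
* **(F2)** If no hypothesis is consistent with more than $g$ members of a list of $K$ realizable datasets of size $m$, then $\omega_m^\star\ge K/g$.
* **(F3)** Both $\omega_m$ and $\omega_m^\star$ are monotone in the class and subadditive over finite unions of classes.

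**Lemma 3.1 ([AMSY24, Lemma 4.2]).** *For every finite clique $C$ in $G_m(\mathcal H)$ there is a point $x$ such that each of $(x,0)$ and $(x,1)$ belongs to at least $(|C|-1)/(2m)$ datasets of $C$.*

## 4 Cliques and Integer Degrees

In this section we prove Theorem 2.1. For $k\ge2$, define a rank $R_k$ as follows. The empty class has rank $-1$, and every other class has rank at least $0$. We have $R_k(\mathcal V)\ge j+1$ if some mistake tree with $k$ leaves defines at each leaf a subclass of $\mathcal V$ of rank at least $j$, where $j\ge0$.

By induction, $R_k$ is monotone in the class. Merging two sibling leaves then shows $R_{k+1}\le R_k$. Also $R_2=\mathtt{LD}$. Put
$$r=\min_{k\ge2}R_k(\mathcal H).$$

*Proof of Theorem 2.1.* **Lower bound.** We may assume $m\ge r\ge1$. Let $k=\lfloor m/r\rfloor+1$. Stacking the trees that witness $R_k(\mathcal H)\ge r$ gives a tree of depth at most $r(k-1)\le m$ with $k^r$ realizable leaves. Their branches form a clique, so $\omega_m\ge(m/r)^r$.

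**Upper bound.** From now on, fix $k$ with $R_k(\mathcal H)=r$, and let rank mean $R_k$. Call a nonempty class $\mathcal V$ *irreducible* if, for every $x$, one of $\mathcal V_{x\to0}$ and $\mathcal V_{x\to1}$ has smaller rank than $\mathcal V$.

A class of rank $j\ge0$ is a union of fewer than $k$ irreducible classes of rank $j$. To see this, start from the one-leaf tree and repeatedly split a reducible leaf into two leaves of rank $j$. The process stops before reaching $k$ leaves, since otherwise the rank would exceed $j$.

Let $w_j$ be the supremum of $\omega_m(\mathcal V)$ over subclasses of rank at most $j$, so $w_{-1}=0$. Let $C$ be a finite clique of an irreducible class $\mathcal V$ of rank $j$, and take $x$ from Lemma 3.1. The datasets of $C$ containing $(x,b)$ form a clique of $\mathcal V_{x\to b}$. For one value of $b$ this class has rank below $j$. Hence $|C|\le2mw_{j-1}+1$. By (F3),
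$$w_j\le k(2mw_{j-1}+1),$$
and therefore $\omega_m=O(m^r)$.

**The case $r=0$.** An irreducible class of rank $0$ is a singleton. Thus every class of rank at most $0$ has fewer than $k$ members, and $\omega_m^\star<k$.

**The case $r=1$.** By (F3), it suffices to consider an irreducible class $\mathcal V$ of rank $1$. There is a hypothesis $g$ such that, at each point, fewer than $k$ members of $\mathcal V$ disagree with $g$. In particular, $\mathcal V$ is countable.

Mark each member independently with probability $p=1/(2km)$. Let $f$ disagree with $g$ exactly where some marked member does. Suppose that $h\in\mathcal V$ realizes a dataset $S$ of size $m$. Fewer than $km$ other members disagree with $g$ somewhere on $S$. If $h$ is marked and none of these is, then $f$ is consistent with $S$. This has probability at least $p/2$, so $\omega_m^\star(\mathcal V)\le4km$ by (F1). ∎

## 5 Fractional Cliques and Real Degrees

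### 5.1 Points and Flats

Let $I$ be a countable set, and let $\mathcal F$ be a nonempty family of finite subsets of $I$. Let $Z$ consist of the finitely supported vectors in $\mathbb N^I$. For $u\in Z$ and $F\in\mathcal F$, the *flat* through $u$ with direction $F$ is
$$[u]_F=\{z\in Z: z_i=u_i\text{ for all }i\notin F\}.$$
The domain of the class $\mathcal H_{\mathcal F}$ is the set of these flats. Its hypotheses are $h_z(x)=\mathbf 1[z\in x]$ for $z\in Z$.

**Definition 5.1.** An *$(\ell,D)$-arrangement* for $\mathcal F$ is a collection of finite-dimensional subspaces $(W_i)_{i\in I}$ of a countable $\mathbb F_2$-vector space $W$ with the following properties. Writing $W_F=\sum_{i\in F}W_i$,

* **(A1)** $\dim W_F\le D$ for every $F\in\mathcal F$;
* **(A2)** $\dim W_{F+i}\ge\dim W_F+\ell$ for every $F\in\mathcal F$ and every $i\in I\setminus F$.

**Lemma 5.2 (Upper bound).** *If $\mathcal F$ has an $(\ell,D)$-arrangement and $2^\ell\ge4m$, then $\omega_m^\star(\mathcal H_{\mathcal F})\le8m2^D$.*

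*Proof.* Set $\phi_i(0)=0$. For $a\ge1$, choose $\phi_i(a)\in W_i$ uniformly, all choices being independent. Put $\phi(z)=\sum_i\phi_i(z_i)$. Independently, mark each vector of $W$ with probability $p=1/(4m2^D)$. Let $f([u]_F)=1$ exactly when the coset $\phi(u)+W_F$ contains a marked vector. This coset does not depend on the choice of $u$ within the flat.

Let $S$ be a dataset of size $m$ realized by $h_z$. Condition on the event that $\phi(z)$ is marked. This event has probability $p$ and is independent of $\phi$. Under it, all positive examples of $S$ are classified correctly.

For a negative example $[u]_F$, choose $i\notin F$ with $u_i\ne z_i$. The vector $\phi_i(u_i)-\phi_i(z_i)$ is uniform in $W_i$ and independent of the maps $\phi_j$ with $j\neq i$. By (A2),
$$\Pr[\phi(z)\in\phi(u)+W_F]\le \frac{|W_i\cap W_F|}{|W_i|}\le 2^{-\ell}\le\frac1{4m}.$$
If the coset misses $\phi(z)$, then by (A1) it contains a marked vector with probability at most $2^Dp=1/(4m)$.

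A union bound shows that $f$ is consistent with $S$ with conditional probability at least $1/2$. Now apply (F1). ∎

For the lower bound, let $J\subseteq I$ be finite and put $\mathcal F_J=\{F\in\mathcal F:F\subseteq J\}$. We always assume that $J$ and $\mathcal F_J$ are nonempty and that $N\ge2$.

Call $\Gamma\subseteq[N]^J$ a *code* if, for every $F\in\mathcal F_J$, no two words of $\Gamma$ differ in exactly one of the coordinates in $J\setminus F$. Let $g(J,N)$ be the largest size of a code.

**Lemma 5.3 (Lower bound).** *If $m\ge|\mathcal F_J||J|N$, then $\omega_m^\star(\mathcal H_{\mathcal F})\ge N^{|J|}/g(J,N)$.*

*Proof.* Extend vectors in $[N]^J$ by zeros. For $z\in[N]^J$, let $S_z$ consist of the flats $[u]_F$, labeled by $h_z$, where $F\in\mathcal F_J$ and $u\in[N]^J$ differs from $z$ in at most one coordinate. There are at most $m$ such flats.

Suppose that $z$ and $z'$ differ in exactly one coordinate outside $F$. Then $[z']_F$ appears in $S_z$ with label $0$ and in $S_{z'}$ with label $1$. So, for any hypothesis, the vectors $z$ whose datasets are consistent with it form a code. Apply (F2). ∎

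**Lemma 5.4 (Entropy).** *There is a monotone submodular function $\rho$ on the subsets of $J$ such that $0\le\rho(U)\le|U|$ for all $U$, $N^{\rho(J)}=N^{|J|}/g(J,N)$, and*
$$\rho(F+i)=\rho(F)+1\qquad\text{for all }F\in\mathcal F_J\text{ and }i\in J\setminus F.\tag{1}$$

*Proof.* Let $X$ be uniform on a largest code, and take entropies to base $N$. Define
$$\rho(U)=|U|+\mathrm H(X_{J\setminus U})-\mathrm H(X).$$
This function is submodular because entropy is. It vanishes at $\emptyset$ and has the required value at $J$. For $i\notin U$,
$$\rho(U+i)-\rho(U)=1-\mathrm H(X_i\mid X_{J\setminus(U+i)})\in[0,1].$$
When $U\in\mathcal F_J$, the code property makes the conditional entropy zero. ∎

### 5.2 Reducing the Littlestone Dimension

**Lemma 5.5 (Thinning).** *For every $\mathcal F$ there is a class $\mathcal H'_{\mathcal F}$ of Littlestone dimension at most $2$ that satisfies the upper bound of Lemma 5.2 and, for all $J$ and $N$, half the lower bound of Lemma 5.3.*

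*Proof.* Introduce a new coordinate $d_F$ for each $F\in\mathcal F$. Put $F^+=F+d_F$ and $\mathcal F^+=\{F^+:F\in\mathcal F\}$. We will take $\mathcal H'_{\mathcal F}\subseteq\mathcal H_{\mathcal F^+}$.

**Step 1: the upper bound.** We extend any $(\ell,D)$-arrangement for $\mathcal F$ to one for $\mathcal F^+$. If $F$ is inclusion-maximal in $\mathcal F$, put $W_{d_F}=W_F$. Otherwise, let $W_{d_F}$ be a new $\ell$-dimensional direct summand. In the latter case $F\subsetneq F'$ for some $F'\in\mathcal F$, so $\dim W_F+\ell\le\dim W_{F'}\le D$. Thus (A1) holds in both cases.

Consider (A2) for $F^+$. For $i\in I\setminus F$ it is inherited. For $i=d_{F'}$ with $F'\ne F$, it is immediate if $W_{d_{F'}}$ is a new summand. Otherwise $F'$ is maximal, so there is $j\in F'\setminus F$, and (A2) follows from $W_{d_{F'}}\supseteq W_j$.

Hence every subclass of $\mathcal H_{\mathcal F^+}$ satisfies the upper bound.

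**Step 2: the lower bound.** Fix $(J,N)$, and put $q=|\mathcal F_J|$ and $\gamma=g(J,N)/N^{|J|}$. Take a set $Y$ of $Q$ positive integers, where $Q$ is large in terms of $J$ and $N$. Use disjoint sets $Y$ for different pairs $(J,N)$.

For each $y\in Y^{\mathcal F_J}$, independently choose a uniform $z(y)\in[N]^J$. *Select* the point $(z(y),y)$, which has $y_F$ in coordinate $d_F$ and zeros in all unspecified coordinates. Let $S_y$ consist of the flats $[(u,y)]_{F^+}$, labeled by this point, where $F\in\mathcal F_J$ and $u\in[N]^J$ differs from $z(y)$ in at most one coordinate.

Fix a hypothesis $f$. As in Lemma 5.3, the values of $z(y)$ for which $f$ is consistent with $S_y$ form a code. So these $Q^q$ consistency events each have probability at most $\gamma$, and they are independent. By Hoeffding's inequality, more than $2\gamma Q^q$ of them occur with probability at most $\exp(-2\gamma^2Q^q)$.

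The flat $[(u,y)]_{F^+}$ does not depend on $y_F$. Therefore at most $qN^{|J|}Q^{q-1}$ flats can appear, over all outcomes. For large $Q$, a union bound over their labelings gives an outcome in which no hypothesis is consistent with more than $2\gamma Q^q$ of the datasets. Fix such an outcome.

Let $\mathcal H'_{\mathcal F}$ consist of the points selected for all pairs $(J,N)$. By (F2), $\omega_m^\star\ge1/(2\gamma)$ whenever $m\ge q|J|N$.

**Step 3: the dimension.** Any two selected points differ in some coordinate $d_F$. A flat containing both must have direction $F^+$, so there is at most one such flat. Consequently, two distinct positive examples determine the target. An online learner that predicts $1$ only when this label is forced makes at most two mistakes. ∎

### 5.3 The Buffer Family

Write $s=k+\theta$ with an integer $k\ge6$ and $0\le\theta<1$. For $t\in\mathbb N$, put
$$n_t=\lfloor t\theta\rfloor,\qquad \epsilon_t=n_{t+1}-n_t\in\{0,1\}.$$
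The coordinates are $a_t,a'_t,b_t,b'_t$ for $t\in\mathbb N$, together with $c_1,\dots,c_{k-4}$. Let $A_t=\{a_t,a_t'\}$, $B_t=\{b_t,b_t'\}$ and $C_j=\{c_1,\dots,c_j\}$. Define
$$P_t=A_t\cup B_{n_t},\qquad
K_t=\begin{cases}A_t\cup A_{t+1}&\text{if }\epsilon_t=0,\\ A_t\cup A_{t+1}\cup B_{n_{t+1}}&\text{if }\epsilon_t=1.\end{cases}$$
Here $P_t$ is the buffer at time $t$, and $K_t$ controls what enters it. The family $\mathcal F$ consists of the following sets, for all $t\in\mathbb N$:

1. $\emptyset$ and $\{a_t\}$;
2. $K_t\cup C_j$ for $0\le j\le k-4-\epsilon_t$;
3. $P_{t+1}$ and, if $\epsilon_t=1$, also $P_{t+1}+b_{n_t}$ and $P_{t+1}\cup B_{n_t}$.

**Lemma 5.6.** *Let $T\ge1$ and $J=C_{k-4}\cup\bigcup_{t\le T}(A_t\cup B_t)$. For every $N$, the function of Lemma 5.4 satisfies $\rho(J)\ge s-5/T$.*

*Proof.* Put $\beta=\rho(J)$ and let $t<T$. All the sets listed for this $t$ lie in $\mathcal F_J$. We apply (1) to each type.

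Type 1 gives $\rho(A_t)=2$.

For type 2, start from $K_t$ and add $c_1,\dots,c_{k-4-\epsilon_t}$ and then $b_0$. None of these belongs to $K_t$, and each raises $\rho$ by one. Hence
$$\rho(K_t)\le\beta-k+3+\epsilon_t.$$

For type 3, start from $P_{t+1}$. If $\epsilon_t=1$, add $b_{n_t}$ and then $b'_{n_t}$. In either case, finish by adding $a_t$. Each addition raises $\rho$ by one, and the resulting set is contained in $P_t\cup K_t$. Hence
$$\rho(P_t\cup K_t)\ge\rho(P_{t+1})+1+2\epsilon_t.$$

Since $P_t\cap K_t=A_t$, submodularity gives $\rho(P_t\cup K_t)\le\rho(P_t)+\rho(K_t)-2$. Combining the three inequalities,
$$\rho(P_{t+1})-\rho(P_t)\le\beta-k-\epsilon_t.$$
Sum over $t<T$ and use $0\le\rho(P_t)\le4$. This yields
$$T(\beta-k)\ge n_T-4\ge T\theta-5.\qquad∎$$

**Lemma 5.7.** *For every integer $\ell\ge1$, the family $\mathcal F$ has an $(\ell,(s-1)\ell+1)$-arrangement.*

*Proof.* Let $W$ have a basis consisting of *shared* vectors $e_0,e_1,\dots$ and *private* vectors $e_{v,j}$, where $v$ is an unprimed coordinate and $0\le j<\ell$. Put
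$$p(a_t)=p_t=\lfloor t\theta\ell\rfloor,\qquad p(b_n)=n\ell.$$
For each unprimed $v$, and for its primed partner $v'$ when it has one, define
$$W_v=\operatorname{span}\{e_{v,j}:0\le j<\ell\},\qquad W_{v'}=\operatorname{span}\{e_{v,j}+e_{p(v)+j}:0\le j<\ell\}.$$
The *window* of $v$ is the integer interval $[p(v),p(v)+\ell)$.

Every $F\in\mathcal F$ that contains $v'$ also contains $v$. Let $L(F)$ be the union of the windows of those $v$ with $v'\in F$. Then $W_F$ is spanned by the private vectors of the unprimed members of $F$ and the shared vectors indexed by $L(F)$.

We will use $0\le p_{t+1}-p_t\le\theta\ell+1$, and
$$p_t<n_{t+1}\ell\le p_{t+1}\qquad\text{when }\epsilon_t=1.\tag{2}$$
The latter follows from $t\theta<n_{t+1}\le(t+1)\theta$.

*Verification of (A1).* The sets of type 1 and the sets $P_{t+1}$ have at most four elements, so they give dimension at most $4\ell$.

A set $F$ of type 2 has at most $k-2$ unprimed members. By (2), $L(F)\subseteq[p_t,p_{t+1}+\ell)$. Hence
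$$\dim W_F\le(k-2)\ell+(1+\theta)\ell+1=(s-1)\ell+1.$$

Each remaining set has $\epsilon_t=1$ and three unprimed members, and satisfies $L(F)\subseteq[n_t\ell,p_{t+1}+\ell)$. By (2), this interval has length
$$2\ell+p_{t+1}-n_{t+1}\ell\le(2+\theta)\ell+1.$$
So $\dim W_F\le(5+\theta)\ell+1$, which suffices because $k\ge6$.

*Verification of (A2).* Let $i\notin F$. Since $\dim W_i=\ell$, we must show that $W_i\cap W_F=\{0\}$.

Suppose first that $i$ is $v$ or $v'$ with $v\notin F$. Projection onto the private vectors of $v$ is injective on $W_i$ and vanishes on $W_F$, as required.

Otherwise $i=v'$ with $v\in F$. It suffices that the window of $v$ misses $L(F)$, since we can then project onto that window instead. There are two cases. If $F=\{a_t\}$, then $L(F)$ is empty. If $F=P_{t+1}+b_{n_t}$ with $\epsilon_t=1$, then the window of $b_{n_t}$ lies below $n_{t+1}\ell$, while by (2) every element of $L(F)$ is at least $n_{t+1}\ell$. ∎

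*Proof of Theorem 2.2.* Let $\mathcal H'=\mathcal H'_{\mathcal F}$. Choose $\ell$ with $4m\le2^\ell<8m$. Lemmas 5.5 and 5.7 give
$$\omega_m^\star(\mathcal H')\le 2(8m)^s.$$

For the lower bound, let $T=\lceil\log_2m\rceil$ and take $J$ as in Lemma 5.6. Both $|J|$ and $|\mathcal F_J|$ are $O(T)$. Hence
$$N=\left\lfloor \frac{m}{|J||\mathcal F_J|}\right\rfloor=\Omega\!\left(\frac m{\log^2m}\right).$$
Since $N\le 2^T$, Lemmas 5.4–5.6 give, for large $m$,
$$\omega_m^\star(\mathcal H')\ge\tfrac12N^{s-5/T}\ge N^s/64.$$

To obtain clique degree $r$, let $\mathcal H_r$ be the class on $[r]\times\mathbb N$ whose hypotheses have exactly one positive point in each row. Restricting to $\lfloor m/r\rfloor$ points of each row shows $\omega_m(\mathcal H_r)\ge\lfloor m/r\rfloor^r$. Labeling each point $1$ independently with probability $1/(2m)$ shows $\omega_m^\star(\mathcal H_r)\le2(2m)^r$.

Place $\mathcal H'$ and $\mathcal H_r$ on disjoint domains, extend their hypotheses by zeros, and let $\mathcal H$ be the union. Extending a class by zeros changes neither $\omega_m$ nor $\omega_m^\star$, because the added points create no contradictions. By (F3) and $r\le s$, the class $\mathcal H$ satisfies the stated bounds on $\omega_m^\star$, and $\omega_m=\Omega(m^r)$.

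Any $r$ distinct positive examples determine a target in $\mathcal H$, so $\mathtt{LD}(\mathcal H)\le r$. Theorem 2.1 now gives $\omega_m=\Theta(m^r)$ and $\mathtt{LD}(\mathcal H)=r$. ∎

## 6 Matroids and Equality of the Degrees

The class $\mathcal H_M$ is $\mathcal H_{\mathcal F}$ for $I=E$ and $\mathcal F=\{E\setminus C:C\text{ a circuit}\}$.

*Proof of Theorem 2.4.* **The clique degree.** Consider an online learner that keeps the union $U$ of the circuits in the positive examples seen so far. It knows $z_U$, so it can predict correctly when $C\subseteq U$. Otherwise it predicts $0$. A mistake adds to $U$ a circuit not contained in it, which raises the nullity of $U$. Thus $\mathtt{LD}(\mathcal H_M)\le r$, and Theorem 2.1 gives $\omega_m=O(m^r)$.

For the lower bound, fix a basis $B$. Consider the $N^r$ vectors $z$ that vanish on $B$ and take values in $[N]$ elsewhere. For $e\notin B$ and $a\in[N]$, an instance on the fundamental circuit of $e$ tests whether $z_e=a$. These $rN$ instances distinguish all the vectors, so $\omega_m\ge\lfloor m/r\rfloor^r$.

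**Slow growth implies almost entropic.** Suppose that $\omega_m^\star\le m^{r+o(1)}$ along an infinite sequence of values of $m$. Apply Lemma 5.3 with $J=E$ and $N=\lfloor m/(|E||\mathcal F|)\rfloor$. It gives codes of size at least $N^{\operatorname{rk}(E)-o(1)}$. Let $X$ be uniform on such a code, and take entropies to base $N$.

In each circuit, every coordinate of $X$ is determined by the others. Therefore $X_U$ is determined by its restriction to a basis of $U$, and $\mathrm H(X_U)\le\operatorname{rk}(U)$. Extending that basis to a basis of $E$ gives
$$\operatorname{rk}(E)-o(1)\le\mathrm H(X)\le\mathrm H(X_U)+\operatorname{rk}(E)-\operatorname{rk}(U).$$
So $\mathrm H(X_U)\to\operatorname{rk}(U)$ for every $U$, and $M$ is almost entropic. The contrapositive is the last assertion of the theorem.

**Almost entropic implies slow growth.** Fix $0<\eta<1/4$. Choose random variables with rational joint probabilities such that $|\mathrm H(X_U)-\operatorname{rk}(U)|\le\eta$ for all $U$, with entropy measured in bits. Let $q$ be a common denominator of the probabilities. Let $n$ be the least multiple of $q$ exceeding $\log_2m/(1-4\eta)$.

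Let $\mathcal T_U$ be the set of sequences of length $n$ whose empirical distribution is the law of $X_U$. The standard count of type classes gives
$$|\mathcal T_U|=2^{n\mathrm H(X_U)\pm O(\log n)}$$
[CT06, Theorem 11.1.3]. For $U'\subseteq U$, the projection $\mathcal T_U\to\mathcal T_{U'}$ has fibers of equal size, by symmetry under permutations of the $n$ positions.

Choose $\phi_e(a)\in\mathcal T_{\{e\}}$ uniformly and independently for all $e\in E$ and $a\in\mathbb N$. Let $f(C,u)=1$ exactly when $(\phi_e(u_e))_{e\in C}\in\mathcal T_C$.

Given a dataset of size $m$ realized by $h_z$, condition on $(\phi_e(z_e))_{e\in E}\in\mathcal T_E$. This event has probability
$$\frac{|\mathcal T_E|}{\prod_e|\mathcal T_{\{e\}}|}\ge2^{-n(r+(|E|+1)\eta)-O(\log n)}.$$
Under it, all positive examples are classified correctly.

For a negative example $(C,u)$, choose $e\in C$ with $u_e\ne z_e$. The value $\phi_e(u_e)$ remains uniform given the conditioning and all other values of $\phi$. Since $\operatorname{rk}(C)=\operatorname{rk}(C\setminus\{e\})$ and $\operatorname{rk}(\{e\})=1$, the probability of error is at most
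$$\frac{|\mathcal T_C|}{|\mathcal T_{C\setminus\{e\}}|\,|\mathcal T_{\{e\}}|}\le2^{-n(1-3\eta)+O(\log n)}\le\frac1{2m}$$
for large $m$. A union bound and (F1) give
$$\limsup_m\frac{\log\omega_m^\star}{\log m}\le\frac{r+(|E|+1)\eta}{1-4\eta}.$$
Letting $\eta\to0$ and using $\omega_m^\star\ge\omega_m$ completes the proof. ∎

## 7 Future Work and Open Questions

**The remaining interval.** Every nonnegative integer is a fractional clique degree, as finite classes and the classes $\mathcal H_r$ show. Our results do not settle the non-integers between $2$ and $6$.

**Question 7.1.** Is the set of finite fractional clique degrees exactly $\{0,1\}\cup[2,\infty)$?

**Regularity of growth.** The clique degree always exists, by Theorem 2.1. We do not know the fractional analogue.

**Question 7.2.** Does $\log\omega_m^\star/\log m$ converge for every pure DP learnable class?
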